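\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rel}{\textnormal{\textsc{Relevant}}}
\newcommand{\AllRel}{\textnormal{\textsc{AllRelevant}}}
\newcommand{\OV}{\textnormal{\textsc{OV}}}
\newcommand{\AllOV}{\textnormal{\textsc{AllOV}}}
\newcommand{\HS}{\textnormal{\textsc{HS}}}
\newcommand{\cube}{\mathrm{cube}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}

\title{Feature Relevancy in Decision Trees:\\ Subquadratic Algorithms and Lower Bounds}
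\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature is relevant for a prediction if it belongs to one of its sufficient reasons. For a decision tree $T$ over a set $X$ of categorical and numerical features, Capdevielle and Cifuentes decide relevancy in time $O(|X||T|^2)$, which is cubic in the worst case. We show that, after reading the input, all relevant features can be computed deterministically in time $|T|^2/2^{\Omega(\sqrt{\log |T|}/\log\log |T|)}$, whatever the depth of the tree and the number of features. If every path tests at most $c\log|T|$ distinct features, for a fixed $c$, the time drops to $|T|^{2-\Omega(1/\log c)}$. We also show that the exponent $2$ is conditionally optimal: for one feature under the Hitting Set Conjecture, and for all features under the Orthogonal Vectors Hypothesis. For trees of logarithmic depth we prove unconditionally that computing all relevant features has the same exponent as the batch version of Orthogonal Vectors.
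\end{abstract}

\section{Introduction}

When a classifier takes part in a decision about a loan or a diagnosis, those affected may ask which parts of the input were responsible for the outcome. Logic-based explainability answers with \emph{sufficient reasons}: minimal sets of features whose values force the prediction. One prediction can have exponentially many of them, so it is convenient to summarize them by their union. The members of this union are called the \emph{relevant} features \cite{audemard}.

Relevancy is \textsc{NP}-hard already for free binary decision diagrams \cite{huang23}, but it is tractable for decision trees. Capdevielle and Cifuentes \cite[Theorem 15]{cc} prove a bound of $O(|X||T|^2)$ for trees with several classes and with both categorical and numerical features. Their method attaches a set of features to each leaf with a different prediction and compares these sets in pairs. In a deep tree, merely writing the sets down may take quadratic time. This leaves two questions: whether the problem can be solved in less than quadratic time, and by how much.

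\paragraph{Our contributions} Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm that, after a linear pass over the input, computes all relevant features of any tree in the model of \cite{cc} in time
\[
|T|^2\big/2^{\Omega(\sqrt{\log |T|}/\log\log |T|)} .
\]
The factor $|X|$ disappears, and the remaining quadratic term is reduced by more than any power of $\log|T|$. The same gain carries over to deciding whether several given features belong to a common sufficient reason (Corollary~\ref{cor:joint}). For trees whose paths test at most $c\log|T|$ distinct features we obtain time $|T|^{2-\Omega(1/\log c)}$, with no restriction on the total number of features (Theorem~\ref{thm:shallow}).

We then show that, under standard hypotheses, there is no algorithm running in time $O(|T|^{2-\varepsilon})$. Moreover, computing all relevant features with a saving of $2^{\omega(\sqrt{\log|T|})}$ would improve Schuler's bound \cite{schuler} for CNF satisfiability (Proposition~\ref{prop:lower}). For logarithmic depth we prove an exact equivalence with the batch version of Orthogonal Vectors (Theorem~\ref{thm:equiv}).

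\paragraph{Related work} Polynomial algorithms for relevancy in trees go back to \cite{audemard} and \cite{huang21}. For boolean trees with binary features, \cite{audemard} states the bound $O((|X|+|T|)|T|)$, while the authors of \cite{cc} believe that this algorithm takes time $O(|X||T|^2)$. Our bound improves on both, and we know of no earlier subquadratic one. Recent work on trees has studied quantitative variants of relevancy, which are \textsc{\#P}-hard \cite{hvb}.

Containment between explicitly listed sets is a form of the Orthogonal Vectors problem. It was accelerated by the polynomial method in \cite{awy}, and deterministically in \cite{cw}. Large universes were handled in \cite{gikw} by separating frequent from rare elements, and quadratic conditional lower bounds appear in \cite{williams,bch}. These algorithms read the sets explicitly, which we cannot afford for deep trees.

Our algebraic tool comes from the algorithm of Alman and Vassilevska Williams \cite{avw} for selected entries of a thin matrix product, which builds on \cite{schonhage,coppersmith}; see also \cite{cimy}. The idea of writing each entry as a few products plus a few shared sums is theirs. We apply it to matrix blocks and process the shared sums in batches. The resulting task is related to hyperclique detection, recently accelerated in \cite{fischer,alppw}, and we claim no priority for the batching step. We prove all of this algebra in full, since we need it in a particular range of parameters.

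\paragraph{Organization} Section~\ref{sec:def} fixes the model and the hypotheses. Section~\ref{sec:aux} translates relevancy into set containment and develops the algorithms for the latter. Section~\ref{sec:main} derives the upper and lower bounds for trees, and Section~\ref{sec:concl} lists what remains open.

\section{Definitions}\label{sec:def}

We use the model of \cite{cc}. Each feature $x$ in a finite set $X$ has a domain $\cD_x$, which is a finite set if $x$ is categorical and a real interval if $x$ is numerical. An \emph{entity} $e$ assigns a value $e(x)\in\cD_x$ to every feature.

\begin{definition}[Decision tree]
A decision tree $T$ is a rooted binary tree whose leaves are labeled with classes. Each internal node carries a test, either $x\in D$ with $x$ categorical and $D\subseteq\cD_x$, or $x\le b$ with $x$ numerical. An entity $e$ descends from the root, going left exactly when it passes the test, and $T(e)$ is the label of the leaf it reaches. The number of nodes is $|T|$.
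\end{definition}

A feature may be tested several times on a path, and some leaves may be reached by no entity. A tree is \emph{boolean binary} if its classes and all its domains are $\{0,1\}$. It is \emph{$c$-shallow} if every root-to-leaf path tests at most $c\log|T|$ distinct features. Logarithms are in base $2$.

\begin{definition}[Sufficient reason, relevant feature]
A set $S\subseteq X$ is a reason for $T(e)$ if $T(e')=T(e)$ for every entity $e'$ that agrees with $e$ on $S$. A sufficient reason is an inclusion-minimal reason. A feature is relevant for $T(e)$ if some sufficient reason contains it.
\end{definition}

\begin{definition}[Disagreement sets]
Call a leaf \emph{opposing} if some entity reaches it and its label differs from $T(e)$. For a node $v$, let $B_v$ be the set of features $x$ such that, at some test on $x$, the path from the root to $v$ takes the branch that $e$ would not take. Let $\cF(T,e)$ be the family of the sets $B_v$ over all opposing leaves $v$.
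\end{definition}

\begin{example}
Let $T$ test binary features $x_1,\dots,x_k$ in order. At the first $i$ with $x_i=0$ it tests a binary feature $y_i$ and outputs its value; if there is no such $i$ it outputs $0$. For the all-zero entity, $\cF(T,e)$ consists of the sets $\{x_1,\dots,x_{i-1},y_i\}$. They are pairwise incomparable and have total size $k(k+1)/2$, although $|T|=4k+1$.
\end{example}

To avoid this blow-up we describe sets by their differences.

\begin{definition}[Gradual list]
A list of sets $S_1,\dots,S_n$ is gradual if $S_1=\emptyset$ and consecutive sets differ in at most one element. It is given by its sequence of insertions and deletions.
\end{definition}

All algorithms are deterministic and run on a word RAM with logarithmic word size. Numerical values are only compared, at unit cost. We write $\len$ for the length of the input, including the categorical domains and the value sets in the tests. If categorical domains have bounded size, then $\len=O(|X|+|T|)$. The notation $\tilde O$ hides polylogarithmic factors.

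We need three reference problems. Each receives two lists $\cA,\cB$ of $N$ subsets of a universe of size at most $c\log N$. Say that $B\in\cB$ is \emph{covered} if $A\subseteq B$ for some $A\in\cA$.
\begin{itemize}
\item $\OV_c$ asks whether some member of $\cB$ is covered.
\item $\HS_c$ asks whether some member of $\cB$ is not covered.
\item $\AllOV_c$ asks for all covered members of $\cB$.
\end{itemize}
Complementing the members of $\cB$ turns the first two into the usual Orthogonal Vectors and Hitting Set problems. The \emph{Orthogonal Vectors Hypothesis} (OVH) says that for every $\varepsilon>0$ there is a $c$ such that $\OV_c$ cannot be solved in time $O(N^{2-\varepsilon})$. It follows from the Strong Exponential Time Hypothesis \cite{williams}. The \emph{Hitting Set Conjecture} \cite{aww} is the same statement for $\HS_c$.

\section{Auxiliary results}\label{sec:aux}

\paragraph{From trees to set containment} The first lemma is known \cite{audemard,huang21,cc}. We include its short proof.

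\begin{lemma}[Relevancy and minimal sets]\label{lem:char}
The reasons for $T(e)$ are the sets that intersect every member of $\cF(T,e)$. A feature is relevant if and only if it belongs to an inclusion-minimal member of $\cF(T,e)$.
\end{lemma}

\begin{proof}
The entities reaching an opposing leaf $v$ form a nonempty product $\prod_x D_{v,x}$, and $B_v=\{x: e(x)\notin D_{v,x}\}$. One of them agrees with $e$ on $S$ exactly when $S\cap B_v=\emptyset$. This proves the first claim.

If $x$ lies in a sufficient reason $S$, then by minimality some member $B$ satisfies $S\cap B=\{x\}$. Any minimal member contained in $B$ meets $S$, so it contains $x$. Conversely, let $B$ be a minimal member containing $x$. Then $(X\setminus B)\cup\{x\}$ is a reason, and every sufficient reason inside it needs $x$ in order to meet $B$.
\end{proof}

\begin{lemma}[From trees to gradual lists]\label{lem:tour}
In time $O(\len)$ one can find the opposing leaves, a gradual list of length $O(|T|)$, and for each opposing leaf $v$ its own index at which the list equals $B_v$. Afterwards, the union of the sets $B_v$ over any given set of leaves can be computed in time $O(|T|)$.
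\end{lemma}

\begin{proof}
Traverse $T$ depth first. For each feature keep the values allowed by the current path, and skip a branch if it leaves none. For a numerical feature these values form an interval. For a categorical feature keep their number, a stamp on each value and a current stamp; the allowed values are those with the current stamp. At a test $x\in D$, give a fresh stamp to the allowed values in $D$. The fresh stamp is current in the left branch and the old one in the right branch. Doing and undoing this costs $O(1+|D|)$.

For each feature, also count the edges of the current path that test it and disagree with $e$. At a node $v$ the features with a positive count form $B_v$, and crossing an edge changes this set in at most one element. This yields the list. To compute a union, mark bottom-up the edges lying above a given leaf, and collect the features of those that disagree with $e$.
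\end{proof}

Our goal is now to count containments in a gradual list. We will cut the list into blocks. For most pairs of blocks, the elements that change rarely only select some indices from each block, and the other elements are described by a matrix of low rank. The difficulty is that the indices selected in one block depend on the other block, so they cannot be aggregated in advance. The next three lemmas deal with this.

\paragraph{Blocks of a low-rank matrix} We work over $R=\mathbb{Z}/2^\ell\mathbb{Z}$, where an element of $R$ fits in $O(1)$ words. Let $\Sigma=\{1,2,3\}\cup\{1,2\}^2$. Its first three symbols are \emph{outer} and the other four are \emph{inner}. Let $\Gamma=\{1,2,3\}^2\cup\{*\}$. Given $a,b\in R^\Sigma$, extend their inner entries to $3\times3$ arrays by
\[
a_{3q}=-a_{1q}-a_{2q}\ \ (q\le2),\quad a_{p3}=0\ \ (p\le 3),\qquad
b_{p3}=-b_{p1}-b_{p2}\ \ (p\le2),\quad b_{3q}=0\ \ (q\le 3).
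\]
Define matrices $\lambda,\mu\in R^{\Gamma\times\Sigma}$ by
\[
(\lambda a)_{(p,q)}=a_p+a_{pq},\quad(\lambda a)_*=-(a_1+a_2+a_3),\qquad
(\mu b)_{(p,q)}=b_q+b_{pq},\quad(\mu b)_*=b_1+b_2+b_3 .
\]
Since $\sum_p a_{pq}=0$ for all $q$ and $\sum_q b_{pq}=0$ for all $p$, expanding gives Sch\"onhage's identity \cite{schonhage}:
\begin{equation}\label{eq:sch}
\sum_{\omega\in\Gamma}(\lambda a)_\omega(\mu b)_\omega=\sum_{p,q\le2}a_{pq}b_{pq}.
\end{equation}

Fix integers $L\ge m\ge1$ and put
\[
\cC=\{1,2,3\}^{L-m},\qquad \cR=\tbinom{[L]}{m}\times\cC,\qquad \cI=(\{1,2\}^2)^m .
\]
For $I=(P,p)\in\cR$ and $J=q\in\cC$, let $w(I,J)\in\Gamma^L$ be the word with stars on $P$ and with $(p_k,q_k)$ at the $k$-th remaining position. This is a bijection from $\cR\times\cC$ to the words with exactly $m$ stars. The number $\nu_k=\binom Lk9^{L-k}$ of words with $k$ stars satisfies
\begin{equation}\label{eq:ratio}
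\nu_{k-1}/\nu_k=9k/(L-k+1).
\end{equation}
Let $\cube(w)$ be the set of words obtained by replacing each star of $w$ with any symbol of $\Gamma$, possibly a star.

Write $\langle P,p,r\rangle\in\Sigma^L$ for the word that spells $r\in\cI$ on $P$ and $p\in\cC$ elsewhere. Given matrices $\Phi\in R^{\cR\times\cI}$ and $\Psi\in R^{\cC\times\cI}$, define arrays $a,b$ on $\Sigma^L$ by
\[
a(\langle P,p,r\rangle)=\Phi((P,p),r),\qquad b(\langle P,q,r\rangle)=\Psi(q,r),
\]
and by zero on the words that do not have exactly $m$ inner symbols. The \emph{encodings} of $\Phi$ and $\Psi$ are $\hat\Phi=\lambda^{\otimes L}a$ and $\hat\Psi=\mu^{\otimes L}b$. The $L$-th Kronecker power of a matrix with at most ten rows and ten columns can be applied one position at a time, using $O(L\,10^L)$ ring operations.

\begin{lemma}\label{lem:cube}
For all $I\in\cR$ and $J\in\cC$ we have $(\Phi\Psi^\top)(I,J)=\sum_{\tau\in\cube(w(I,J))}\hat\Phi(\tau)\hat\Psi(\tau)$.
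\end{lemma}

\begin{proof}
Let $I=(P,p)$, $J=q$ and $w=w(I,J)$. On the right side, the coefficient of $a(\sigma)b(\sigma')$ is
\[
\prod_{k\in P}\Big(\sum_{\omega\in\Gamma}\lambda(\omega,\sigma_k)\mu(\omega,\sigma'_k)\Big)\prod_{k\notin P}\lambda(w_k,\sigma_k)\mu(w_k,\sigma'_k).
\]
By \eqref{eq:sch}, the first product is $1$ if $\sigma$ and $\sigma'$ spell the same inner word $r$ on $P$, and it is $0$ otherwise. Only words with exactly $m$ inner symbols contribute, so all their symbols outside $P$ are outer. The second product is then $1$ if $\sigma$ spells $p$ and $\sigma'$ spells $q$ outside $P$, and it is $0$ otherwise. The sum is therefore $\sum_r\Phi(I,r)\Psi(J,r)$.
\end{proof}

A first consequence is a form of Coppersmith's rectangular product \cite{coppersmith}.

\begin{lemma}[Rectangular products]\label{lem:rect}
Let $g=2^\gamma$ and $s=\lfloor\gamma/25\rfloor\ge1$. A $4^s\times g$ matrix can be multiplied by a $g\times g$ matrix over $R$ in time $g^2\gamma^{O(1)}$.
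\end{lemma}

\begin{proof}
Take $m=s$ and $L=10s$, so that $|\cI|=4^s$. We first compute $\Phi^\top Z$ for $\Phi\in R^{\cR\times\cI}$ and $Z\in R^{\cR\times\cC}$. Regard $Z$ as an array on $\Gamma^L$ through the map $w(I,J)$, with zero on all other words, and set
\[
\check Z(\tau)=\sum_{w:\,\tau\in\cube(w)}Z(w).
\]
The condition $\tau\in\cube(w)$ is checked position by position, so $Z\mapsto\check Z$ is a Kronecker power of a $10\times10$ matrix. Let $y$ be the result of applying $(\mu^\top)^{\otimes L}$ to the pointwise product of $\check Z$ and $\hat\Phi$. By Lemma~\ref{lem:cube}, every $\Psi$ satisfies
\[
\sum_{r,J}(\Phi^\top Z)(r,J)\,\Psi(J,r)=\sum_\tau\check Z(\tau)\hat\Phi(\tau)\hat\Psi(\tau)=\sum_\sigma y(\sigma)b(\sigma).
\]
Comparing coefficients gives $(\Phi^\top Z)(r,q)=\sum_P y(\langle P,q,r\rangle)$. The computation uses $O(L\,10^L)$ ring operations. By \eqref{eq:ratio}, $\nu_s$ is the largest of $\nu_0,\dots,\nu_L$, so $10^L\le(L+1)|\cR||\cC|$. The time is thus $\gamma^{O(1)}$ per entry of $Z$.

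Finally, $|\cC|\le|\cR|\le2^{10s}3^{9s}\le g$. Hence a $g\times g$ matrix, padded with zeros to at most twice its dimensions, splits into matrices of shape $\cR\times\cC$. Treat each of them as above and add the results.
\end{proof}

The second consequence uses the decomposition of cubes from \cite{avw}.

\begin{lemma}[One vector for each block]\label{lem:block}
Let $g=2^\gamma$ with $\gamma$ a sufficiently large integer, and let $n\ge2^{10^4\gamma^2}$ be a multiple of $g$. Cut $[n]$ into blocks of $g$ consecutive indices. Suppose we are given matrices $\Phi,\Psi$ over $R$ with $n$ rows and $4^{24\gamma^2}$ columns, and a row vector $u_{IJ}\in R^g$ for every pair of blocks $I,J$. Let $H=\Phi\Psi^\top$. Then all the vectors $u_{IJ}\,H[I,J]$ can be computed in total time $n^2/2^{\Omega(\gamma/\log\gamma)}$.
\end{lemma}

\begin{proof}
Set
\[
m=24\gamma^2,\qquad L=19m,\qquad s=\lfloor\gamma/25\rfloor,\qquad t=\lfloor s/\log(10m)\rfloor .
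\]
Then $1\le t\le s\le m$, $t=\Theta(\gamma/\log\gamma)$, and $10^L\le2^{1515\gamma^2}\le n^{1/6}$.

\emph{Encoding.} Arrange the blocks of rows of $\Phi$ in groups indexed by $\cR$, and those of $\Psi$ in groups indexed by $\cC$. Completing the last groups with zeros at most doubles $n$. Within a group, and for each $i\in[g]$, encode the matrix formed by the $i$-th rows of its blocks. Stacking the $g$ results gives column vectors $\hat\Phi(\tau)\in R^g$, or $\hat\Psi(\tau)\in R^g$, for all $\tau\in\Gamma^L$. Each group is encoded only once, so this takes total time $\tilde O(n^{7/6})$.

Now fix a group of $\Phi$ and a group of $\Psi$. Together they account for $\nu_m$ pairs of blocks, and so for $\nu_mg^2$ entries of $H$. It suffices to handle them in time $2^{-t}\nu_mg^2\gamma^{O(1)}$. Applying Lemma~\ref{lem:cube} to each entry of a block gives
\begin{equation}\label{eq:block}
H[I,J]=\sum_{\tau\in\cube(w(I,J))}\hat\Phi(\tau)\hat\Psi(\tau)^\top .
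\end{equation}

\emph{The table.} For a word $z$ and $0\le k\le L$, let $\cube_k(z)$ consist of the words of $\cube(z)$ that equal $z$ in the first $k$ positions. For every $z$ with at most $m-t$ stars and every $k$, we tabulate the $g\times g$ matrix
\[
Z(z,k)=\sum_{\tau\in\cube_k(z)}\hat\Phi(\tau)\hat\Psi(\tau)^\top .
\]
We have $Z(z,L)=\hat\Phi(z)\hat\Psi(z)^\top$. If $z_k\ne*$ then $Z(z,k-1)=Z(z,k)$. Otherwise $Z(z,k-1)$ is the sum of the ten matrices $Z(z',k)$ with $z'$ equal to $z$ outside position $k$, all of which belong to the table. So each matrix costs $O(g^2)$ ring operations. By \eqref{eq:ratio}, $\nu_{k-1}\le\nu_k/2$ for $k\le m$. Hence the number of matrices is
\[
E=(L+1)\sum_{k\le m-t}\nu_k\le2(L+1)\,2^{-t}\nu_m .
\]
The list of these words and the storage for the table are prepared once and reused for all pairs of groups.

\emph{Splitting a cube.} Let $w=w(I,J)$, and suppose that $\tau\in\cube(w)$ differs from $w$ in at least $t$ positions. Let $k$ be the $t$-th of them, and let $z$ agree with $\tau$ up to position $k$ and with $w$ afterwards. Then $z$ has $m-t$ stars, and the words $\tau$ that produce this pair $(z,k)$ are exactly those of $\cube_k(z)$. Thus \eqref{eq:block} is a sum of two kinds of terms:
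\begin{enumerate}
\item a matrix $\hat\Phi(\tau)\hat\Psi(\tau)^\top$ for each $\tau\in\cube(w)$ that differs from $w$ in fewer than $t$ positions;
\item a matrix of the table for each $z\in\cube(w)$ that differs from $w$ in exactly $t$ positions.
\end{enumerate}
The number of terms is $\sum_{k\le t}\binom mk9^k\le(10m)^t\le2^s$.

\emph{Multiplying.} We multiply $u_{IJ}$ by each term. For a term of the first kind, $(u_{IJ}\hat\Phi(\tau))\hat\Psi(\tau)^\top$ takes $O(g)$ operations. For a term of the second kind, we append $u_{IJ}$ to a queue kept for that matrix of the table. Once all pairs $(I,J)$ have been scanned, we cut each queue into batches of $4^s$ vectors, padding the last batch, and apply Lemma~\ref{lem:rect} to every batch. There are at most
\[
E+\nu_m2^s/4^s=O(L\,2^{-t}\nu_m)
\]
batches, each taking time $g^2\gamma^{O(1)}$. Generating the terms, treating those of the first kind and adding up all resulting vectors takes time $\nu_m2^sg\,\gamma^{O(1)}$. Since $s+t\le\gamma$, this is also within the required bound.
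\end{proof}

\paragraph{Containments in a gradual list} The low-rank matrix comes from the method of Chan and Williams \cite{cw}, used here with a small-bias space from \cite{aghp}.

\begin{lemma}[Detecting the empty set]\label{lem:weight}
Let $g=2^\gamma$ and let $V$ be a set with $|V|\le g^4$. There are integers $c_W$ for $W\subseteq V$, each computable in time $g^{O(1)}$ and divisible by $2^{|W|}$, such that $\rho(Y)=\sum_{W\subseteq Y}c_W$ satisfies $\rho(\emptyset)=g^{10}$ and $0\le\rho(Y)<g^9$ for all nonempty $Y\subseteq V$.
\end{lemma}

\begin{proof}
Assume $V\subseteq\{0,\dots,g^4-1\}$. View the field $\mathbb F$ with $g^5$ elements as the vector space $\mathbb F_2^{5\gamma}$. For $y,z\in\mathbb F$ and $x\in V$, let $r_x(y,z)\in\{0,1\}$ be the dot product modulo $2$ of $y^x$ and $z$, where $y^0=1$. Put
\[
c_W=(-2)^{|W|}\,\big|\{(y,z): r_x(y,z)=1\text{ for all }x\in W\}\big| .
\]
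Then
\[
\rho(Y)=\sum_{y,z}\prod_{x\in Y}\big(1-2r_x(y,z)\big)=\sum_{y,z}(-1)^{(\sum_{x\in Y}y^x)\cdot z}=g^5\,\Big|\Big\{y:\sum_{x\in Y}y^x=0\Big\}\Big| .
\]
If $Y$ is empty, all $g^5$ values of $y$ are counted. Otherwise we count the roots of a nonzero polynomial of degree less than $g^4$.
\end{proof}

\begin{proposition}[Counting containments]\label{prop:count}
Given a gradual list $S_1,\dots,S_n$ and a set $M\subseteq[n]$ of marked indices, the numbers $|\{i\in M:S_i\subseteq S_j\}|$ for all $j\in[n]$ can be computed in total time $n^2/2^{\Omega(\sqrt{\log n}/\log\log n)}$.
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Let $\gamma=\lfloor\sqrt{\log n}/100\rfloor$ and $g=2^\gamma$, and append unmarked copies of the last set until $g$ divides $n$. Rename the elements so that the universe is $U=[n]$. Cut the indices into blocks of length $g$.

An element is \emph{active} in a block if it belongs to some but not all of the sets of that block. Each block has fewer than $g$ active elements. Call an element \emph{heavy} if it is active in more than $n/g^4$ blocks, and \emph{light} otherwise. The set $V$ of heavy elements has size at most $g^4$. A pair of blocks $(I,J)$ is \emph{bad} if some light element is active in both, and \emph{good} otherwise. There are at most $(n/g)\cdot g\cdot(n/g^4)=n^2/g^4$ bad pairs. Merging sorted lists of active elements classifies all pairs in time $O(n^2/g)$.

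For every pair $(I,J)$ and every $j\in J$ we will count the marked $i\in I$ with $S_i\subseteq S_j$. Adding up these counts takes time $O(n^2/g)$.

\emph{Boundary values.} For $Y\in\{U,\,U\setminus V\}$ let $F_Y(i,j)=|(S_i\setminus S_j)\cap Y|$. A full row or column of $F_Y$ takes time $O(n)$: store the fixed set as an array and replay the updates. We compute the rows and columns at the first index of every block, in total time $O(n^2/g)$. Let $i_0,j_0$ be the first indices of $I,J$, and let $\chi_i$ be the indicator function of $S_i$. From $F_Y(i,j)=\sum_{x\in Y}\chi_i(x)(1-\chi_j(x))$ we obtain, for $(i,j)\in I\times J$,
\begin{equation}\label{eq:diff}
F_Y(i,j)=F_Y(i,j_0)+F_Y(i_0,j)-F_Y(i_0,j_0)-\sum_{x\in Y}\big(\chi_i(x)-\chi_{i_0}(x)\big)\big(\chi_j(x)-\chi_{j_0}(x)\big).
\end{equation}
Each vector $\chi_i-\chi_{i_0}$ is supported on the elements active in the block of $i$. We store all these vectors as sorted lists, in time $\tilde O(ng)$.

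\emph{Bad pairs.} Equation \eqref{eq:diff} with $Y=U$ tests $S_i\subseteq S_j$ in time $O(g)$. A bad pair thus costs $O(g^3)$, and all of them together cost $O(n^2/g)$.

\emph{Light elements in good pairs.} Let $(I,J)$ be good and let $F=F_{U\setminus V}$. The last sum in \eqref{eq:diff} vanishes. Therefore $F$ attains its minimum over $I\times J$ exactly on $I'\times J'$, where $I'$ is the set of $i\in I$ minimizing $F(i,j_0)$ and $J'$ is the set of $j\in J$ minimizing $F(i_0,j)$. We find $I'$, $J'$ and the minimum in time $O(g)$. If the minimum is positive, the pair contributes nothing. If it is zero, then for $(i,j)\in I\times J$,
\begin{equation}\label{eq:rect}
S_i\subseteq S_j\iff i\in I',\ \ j\in J'\ \text{ and }\ (S_i\setminus S_j)\cap V=\emptyset .
\end{equation}
In this case let $u_{IJ}$ be the indicator vector of $I'\cap M$. For all other pairs let $u_{IJ}=0$.

\emph{Heavy elements.} Take $c_W$ and $\rho$ from Lemma~\ref{lem:weight}, and work modulo $g^{12}=2^{12\gamma}$. Then $c_W$ vanishes whenever $|W|\ge12\gamma$. The number of sets $W\subseteq V$ with $|W|<12\gamma$ is at most $(g^4)^{12\gamma}=4^{24\gamma^2}$. Index columns by these sets, adding zero columns if necessary, and put
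\[
\Phi(i,W)=c_W\cdot\mathbf 1[W\subseteq S_i],\qquad\Psi(j,W)=\mathbf 1[W\cap S_j=\emptyset].
\]
Since $4^{24\gamma^2}\le n^{0.005}$ and $g=n^{o(1)}$, both matrices can be built in time $O(n^{1.1})$. The $(i,j)$ entry of $\Phi\Psi^\top$ is $\rho((S_i\setminus S_j)\cap V)$ modulo $g^{12}$. So, for every pair to which \eqref{eq:rect} applies and every $j\in J'$, Lemma~\ref{lem:block} gives the residue of
\[
\sum_{i\in I'\cap M}\rho\big((S_i\setminus S_j)\cap V\big).
\]
This sum lies between $0$ and $g^{11}$, so the residue determines it. Each $i$ with $S_i\subseteq S_j$ contributes $g^{10}$, and all other indices together contribute less than $g\cdot g^9$. Dividing by $g^{10}$ and rounding down gives the exact count. For $j\in J\setminus J'$ the count is zero.

The total time is $O(n^2/g)+n^2/2^{\Omega(\gamma/\log\gamma)}$, as claimed.
\end{proof}

\paragraph{Small sets in a large universe} Chan and Williams \cite{cw} proved that there is an absolute constant $\delta_0>0$ such that, for each fixed $c\ge2$, the problem $\OV_c$ can be solved deterministically in time $O(N^{2-\delta_0/\log c})$. A standard argument \cite{vww,awy} extends any such bound to $\AllOV_c$.

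\begin{lemma}\label{lem:all}
If $\OV_{2c}$ can be solved in time $O(N^{2-\varepsilon})$, where $0<\varepsilon\le1$, then $\AllOV_c$ can be solved in time $O(N^{2-\varepsilon/3})$.
\end{lemma}

\begin{proof}
Cut both lists into groups of $\lceil\sqrt N\rceil$ sets. For each pair of groups, as long as it has a covered member of $\cB$, locate one by binary search, report it and delete it from $\cB$. Shorter lists are padded by repeating a member. There are $O(N)$ pairs and at most $N$ deletions, so we make $O(N\log N)$ calls, each taking time $\tilde O(N^{1-\varepsilon/2})$.
\end{proof}

The disagreement sets of a shallow tree are small, but their universe may have size $\Omega(|T|)$. The next lemma removes this obstacle. It gives each set a short fingerprint that confines it to a small universe, in the spirit of the container method \cite{kw}.

\begin{lemma}[Reducing the universe]\label{lem:universe}
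Fix $c\ge2$, $0<\eta\le1/4$ and $K\ge2$ with $3c\log K\le K^\eta$. Suppose that $\AllOV_{Kc/\eta}$ can be solved in time $O(N^\alpha)$, where $1\le\alpha\le2$. Then, given at most $n$ subsets of $[n]$, each of size at most $c\log n$, the inclusion-minimal ones can be found in time
\[
\tilde O\big(n^{1+2\eta}+\min\{n^{\alpha+\eta},\,n^{2-\eta(2-\alpha)}\}\big).
\]
\end{lemma}

\begin{proof}
Let $h=c\log n$. For each $k\le h$, let $\cA$ list the given sets of size less than $k$, and let $\cB$ list those of size $k$. A member of $\cB$ is minimal exactly when it is not covered. So it suffices to find the covered members for one such pair of lists.

For a set $S$, define
\[
\cB_S=\{B\in\cB:S\subseteq B\},\qquad C_S=\{x:|\cB_{S\cup\{x\}}|>|\cB_S|/K\}.
\]
Counting the pairs $(x,B)$ with $x\in B\in\cB_S$ shows that $|C_S|\le Kh$.

For each $A\in\cA$, start with $S=\emptyset$. While $\cB_S\ne\emptyset$ and $A\not\subseteq C_S$, add an element of $A\setminus C_S$ to $S$. Each step divides $|\cB_S|$ by at least $K$. Since $S\subseteq A$ throughout, every member of $\cB$ containing $A$ stays in $\cB_S$. If $\cB_S$ becomes empty, discard $A$. Otherwise the process ends with $A\subseteq C_S$ and $|S|\le\theta$, where $\theta=\log n/\log K\le h$, and we put $A$ in a list $\cA_S$. It remains to find the covered members in each instance $(\cA_S,\cB_S)$ with $\cA_S\ne\emptyset$. In this instance all sets may be intersected with $C_S$.

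The number of subsets of size at most $\theta$ of a set $B\in\cB$ is at most
\[
(h/\theta)^\theta(1+\theta/h)^{|B|}\le(3h/\theta)^\theta=(3c\log K)^\theta\le K^{\eta\theta}=n^\eta .
\]
Hence all nonempty lists $\cB_S$ with $|S|\le\theta+1$ can be built in time $\tilde O(n^{1+\eta})$, by sorting the pairs $(S,B)$ with $S\subseteq B$. They give the sets $C_S$ and the lists $\cA_S$ within the same time. Writing $a=|\cA_S|$ and $b=|\cB_S|$, and summing over the instances, we also get
\[
\textstyle\sum a\le n,\qquad\sum b\le n^{1+\eta},\qquad\sum ab\le n^2 .
\]

Consider one instance and let $N=\min\{a,b\}$. If $N<n^\eta$, compare all pairs in time $\tilde O((a+b)n^\eta)$. These instances cost $\tilde O(n^{1+2\eta})$ in total. Otherwise $|C_S|\le(Kc/\eta)\log N$. We then cut the longer list into groups of $N$ sets, padding by repetition, and apply the assumed algorithm to each group. The cost is $O((a+b)N^{\alpha-1})$, and
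\[
(a+b)N^{\alpha-1}\le(a+b)\,n^{\alpha-1},\qquad(a+b)N^{\alpha-1}\le2ab\,N^{\alpha-2}\le2ab\,n^{-\eta(2-\alpha)} .
\]
Summing the two estimates over the instances gives the two terms of the minimum.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Arbitrary trees}

We solve the following version of relevancy.

\begin{center}
\fbox{\begin{minipage}{33em}
\textsc{Problem}: \AllRel

\textsc{Input}: A decision tree $T$ over $X$ and an entity $e$.

\textsc{Output}: The set of features that are relevant for $T(e)$.
\end{minipage}}
\end{center}

The problem \Rel{} asks about one given feature. Both are solved in time $O(|X||T|^2)$ in \cite{cc}, by Theorem 15 there and the remark following it.

\begin{theorem}\label{thm:main}
The problem \AllRel{}, and hence \Rel{}, can be solved deterministically in time
\[
O(\len)+|T|^2\big/2^{\Omega(\sqrt{\log|T|}/\log\log|T|)} .
\]
\end{theorem}

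\begin{proof}
Build the list of Lemma~\ref{lem:tour}, pad it to length $\Theta(|T|)$, and mark the indices of the opposing leaves. Proposition~\ref{prop:count} gives, for each opposing leaf $v$, the number of opposing leaves $v'$ with $B_{v'}\subseteq B_v$.

Now take fresh elements $y_0,y_1,\dots$ and build a second list. Right after the index of each opposing leaf $v$, insert $y_{|B_v|}$ and delete it again. Mark only the indices of these insertions. We have $B_{v'}\cup\{y_{|B_{v'}|}\}\subseteq B_v\cup\{y_{|B_v|}\}$ exactly when $B_{v'}=B_v$. So a second application of Proposition~\ref{prop:count} counts the opposing leaves $v'$ with $B_{v'}=B_v$.

The set $B_v$ is minimal in $\cF(T,e)$ if and only if its two counts agree. By Lemma~\ref{lem:char} the answer is the union of the minimal sets, which Lemma~\ref{lem:tour} computes in time $O(|T|)$.
\end{proof}

Proposition 17 of \cite{cc} decides in time $O(|X||T|^{k+1})$ whether $k$ given features lie in a common sufficient reason. That bound improves in the same way.

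\begin{corollary}\label{cor:joint}
Given $T$, $e$ and a set $Y$ of $k\ge1$ features, one can decide whether some sufficient reason for $T(e)$ contains $Y$ in time $O(\len)+|T|^{k+1}/2^{\Omega(\sqrt{\log|T|}/\log\log|T|)}$.
\end{corollary}

\begin{proof}
Let $Y=\{y_1,\dots,y_k\}$. We may assume $k\le|T|$, since a feature that is never tested is not relevant. We use the criterion of \cite{bgh}: the answer is positive if and only if there are $B_1,\dots,B_k\in\cF(T,e)$ with $B_i\cap Y=\{y_i\}$ such that $Q=(\bigcup_iB_i)\setminus Y$ contains no member of $\cF(T,e)$. Indeed, given a sufficient reason $S\supseteq Y$, choose $B_i$ with $S\cap B_i=\{y_i\}$. Then $Q$ is disjoint from $S$, so it contains no member. Conversely, $X\setminus Q$ is a reason that meets $B_i$ only in $y_i$, so every sufficient reason inside it contains $Y$.

Mark the opposing leaves whose sets are disjoint from $Y$, and try the at most $|T|^{k-1}$ choices of $B_1,\dots,B_{k-1}$. For each choice, erase the elements of $(\bigcup_{i<k}B_i)\setminus Y$ from the gradual list in time $O(|T|)$, and apply Proposition~\ref{prop:count}. A suitable last set exists exactly when some opposing leaf $v$ with $B_v\cap Y=\{y_k\}$ receives the count zero.
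\end{proof}

\subsection{Shallow trees}

For trees of logarithmic depth the saving becomes polynomial.

\begin{theorem}\label{thm:shallow}
There is an absolute constant $\delta>0$ such that, for every fixed $c\ge2$, the problem \AllRel{} can be solved on $c$-shallow trees in time $O(\len+|T|^{2-\delta/\log c})$.
\end{theorem}

\begin{proof}
Let $n=|T|$. The members of $\cF(T,e)$ have size at most $c\log n$ and involve at most $n$ features. By Lemma~\ref{lem:tour} they can be listed in time $O(\len)+\tilde O(n)$. Take $\eta=1/4$ and $K=c^{40}$, so that $3c\log K\le120c^2\le c^{10}=K^\eta$. By the theorem of Chan and Williams and Lemma~\ref{lem:all}, $\AllOV_{4c^{41}}$ can be solved in time $O(N^\alpha)$ with $2-\alpha=\Omega(1/\log c)$. Lemma~\ref{lem:universe} then finds the minimal sets in time $\tilde O(n^{3/2}+n^{2-(2-\alpha)/4})$. By Lemma~\ref{lem:char}, their union is the answer.
\end{proof}

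\subsection{Lower bounds and equivalence}

All our lower bounds use one construction, a variant of the encoding of hypergraphs as trees in \cite[Lemma 11]{cc}.

\begin{lemma}[From set lists to trees]\label{lem:trie}
Let $\cA,\cB$ be lists of $N$ subsets of $U$, with $\emptyset\notin\cA$. In time $O(N|U|)$ one can build a boolean binary tree $T$ of size $O(N|U|)$ and depth at most $|U|+1$, over the features $U\cup\{x_B:B\in\cB\setminus\cA\}$, such that for the all-zero entity:
\begin{enumerate}
\item $x_B$ is relevant if and only if $B$ is not covered;
\item if all the $x_B$ are replaced by a single feature $x$, then $x$ is relevant if and only if some member of $\cB$ is not covered.
\end{enumerate}
\end{lemma}

\begin{proof}
Build the trie of the indicator vectors of the sets in $\cA\cup\cB$, testing $U$ in a fixed order, and send every missing branch to a leaf labeled $0$. End the path of each $A\in\cA$ in a leaf labeled $1$. End the path of each $B\in\cB\setminus\cA$ in a test of $x_B$ that outputs its value. Then $T(e)=0$ and
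\[
\cF(T,e)=\cA\cup\{B\cup\{x_B\}:B\in\cB\setminus\cA\}.
\]
The only member containing $x_B$ is $B\cup\{x_B\}$, and it is minimal exactly when $B$ is not covered. The first claim follows by Lemma~\ref{lem:char}.

For the second claim, a minimal member $B\cup\{x\}$ comes from a set $B$ that is not covered. Conversely, if $B$ is not covered then $B\notin\cA$. A minimal member inside $B\cup\{x\}$ cannot belong to $\cA$, so it contains $x$.
\end{proof}

In the reductions below we may assume $\emptyset\notin\cA$, since otherwise every set is covered. When $|U|\le c\log N$ we may also assume that the lists have at least $\sqrt N$ distinct members, since otherwise sorting and comparing all distinct pairs takes time $\tilde O(N)$. Then $\sqrt N\le|T|=O(N\log N)$, and $|U|+1\le(2c+1)\log|T|$.

\begin{proposition}\label{prop:lower}
The following statements hold already for boolean binary trees.
\begin{enumerate}
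\item Under the Hitting Set Conjecture, for every $\varepsilon>0$ there is a $c$ such that \Rel{} cannot be solved in time $O(\len+|T|^{2-\varepsilon})$ on trees with at most $c\log|T|$ features.
\item Under OVH, for every $\varepsilon>0$ there is a $c$ such that \AllRel{} cannot be solved in time $O(\len+|T|^{2-\varepsilon})$ on trees of depth at most $c\log|T|$.
\item If \AllRel{} can be solved in time $O(\len)+|T|^2/2^{\omega(\sqrt{\log|T|})}$, then satisfiability of CNF formulas with $r$ variables and at most $2^{\sqrt r}$ clauses can be decided in time $2^{r-\omega(\sqrt r)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first two statements, suppose that one $\varepsilon\in(0,1)$ works for all $c$. The second part of Lemma~\ref{lem:trie} then solves every $\HS_c$ in time $\tilde O(N^{2-\varepsilon})$. Likewise the first part solves every $\AllOV_c$, and hence every $\OV_c$; the members of $\cB\cap\cA$ are trivially covered. Each conclusion contradicts the corresponding hypothesis.

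For the third statement, split the variables into two halves as in \cite{williams}, adding one variable if $r$ is odd. Let $U$ be the set of clauses. For each assignment to the first half, put in $\cA$ the set of clauses it does not satisfy. For each assignment to the second half, put in $\cB$ the set of clauses it satisfies. The formula is satisfiable exactly when some member of $\cB$ is covered. The tree of Lemma~\ref{lem:trie} has size $O(2^{r/2+\sqrt r})$, so the total time is $2^{r+2\sqrt r-\omega(\sqrt r)}=2^{r-\omega(\sqrt r)}$.
\end{proof}

For comparison, Schuler's bound \cite{schuler} for the formulas in the third statement is $2^{r-\Theta(\sqrt r)}$.

On shallow trees the connection with Orthogonal Vectors is exact. Define
\begin{align*}
\alpha_{\mathrm{Rel}}&=\sup_{c\ge2}\ \inf\{\alpha\ge1:\AllRel\text{ is solvable on $c$-shallow trees in time }O(\len+|T|^\alpha)\},\\
\alpha_{\mathrm{OV}}&=\sup_{c\ge2}\ \inf\{\alpha\ge1:\AllOV_c\text{ is solvable in time }O(N^\alpha)\}.
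\end{align*}
Both numbers lie in $[1,2]$.

\begin{theorem}\label{thm:equiv}
We have $\alpha_{\mathrm{Rel}}=\alpha_{\mathrm{OV}}$. This common value equals $2$ if and only if OVH holds for deterministic algorithms.
\end{theorem}

\begin{proof}
The first part of Lemma~\ref{lem:trie} gives $\alpha_{\mathrm{OV}}\le\alpha_{\mathrm{Rel}}$. For the converse we may assume $\alpha_{\mathrm{OV}}<2$. Fix $c\ge2$, $\alpha\in(\alpha_{\mathrm{OV}},2]$ and $\eta\in(0,1/4]$, and choose $K\ge 2$ with $3c\log K\le K^\eta$. Using Lemma~\ref{lem:universe} as in the proof of Theorem~\ref{thm:shallow}, we solve \AllRel{} on $c$-shallow trees in time $O(\len)+\tilde O(|T|^{\alpha+2\eta})$. Letting $\eta\to0$ and $\alpha\to\alpha_{\mathrm{OV}}$ proves the equality.

An algorithm for $\AllOV_c$ also solves $\OV_c$, so OVH implies $\alpha_{\mathrm{OV}}=2$. If OVH fails, Lemma~\ref{lem:all} gives $\alpha_{\mathrm{OV}}<2$.
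\end{proof}

\section{Conclusions}\label{sec:concl}

We lowered the cost of relevancy in decision trees from $O(|X||T|^2)$ to $|T|^2/2^{\Omega(\sqrt{\log|T|}/\log\log|T|)}$, plus the time to read the input (Theorem~\ref{thm:main}). For $c$-shallow trees we obtained $|T|^{2-\Omega(1/\log c)}$ (Theorem~\ref{thm:shallow}). The lower bounds are conditional. For computing all relevant features of shallow trees, however, the hypothesis we use is necessary as well as sufficient (Theorem~\ref{thm:equiv}).

These results are asymptotic. The constants in Theorem~\ref{thm:main} are far too large for practical use, and we report no experiments. A practical alternative is to compute each row and column of the matrix $F_U$ from Proposition~\ref{prop:count} by replaying the updates. This finds all relevant features in time $O(\len+|T|^2)$ and linear space.

Two questions remain open. The first is whether the factor $\log\log|T|$ can be removed from Theorem~\ref{thm:main}, which would close the gap with the third statement of Proposition~\ref{prop:lower}. The second is whether the equivalence with Orthogonal Vectors extends to trees of arbitrary depth. Our algorithm for those trees uses a low-rank representation of containment, and cannot use an arbitrary algorithm for Orthogonal Vectors in its place.

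\end{document}
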